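\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Local Approximability of \\
0/1 Max-Min Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a 0/1 max-min LP, the task is to maximise
$\min_k \sum_{v \in V_k} x_v$ over nonnegative vectors $x$ with
$\sum_{v \in V_i} x_v \le 1$ for all $i$. Flor\'een, Hassinen, Kaski,
and Suomela proved that if $|V_i| \le \Delta_I$ and $|V_k| \le 2$, then
a local algorithm can reach the approximation ratio
$\Delta_I/2 + \epsilon$ for every $\epsilon > 0$. We give a short,
self-contained proof of their theorem. Each agent computes two integer
sequences by a shortest-walk recurrence and averages their difference.
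The analysis is one induction and one telescoping sum, and the agents
never estimate the optimum. With two formulas modified, the argument
also gives the optimal ratio for larger sets $V_k$.
\end{abstract}

\section{Introduction}

Suppose that four villages, $k_1, \dotsc, k_4$, lie along a road.
Between them are three wells, $i_1, i_2, i_3$, each of which yields one
unit of water. Six numbered pipes lead from the wells to the villages:
\[
    k_1 \xleftarrow{\;1\;} i_1 \xrightarrow{\;2\;}
    k_2 \xleftarrow{\;3\;} i_2 \xrightarrow{\;4\;}
    k_3 \xleftarrow{\;5\;} i_3 \xrightarrow{\;6\;} k_4 .
\]
To serve the worst-off village as well as possible, we choose the flows
$x_1, \dotsc, x_6 \ge 0$ so as to
\begin{equation}\label{eq:wells}
    \begin{aligned}
        &\text{maximise} && \min \{ x_1,\ x_2+x_3,\ x_4+x_5,\ x_6 \} \\
        &\text{subject to} && x_1 + x_2 \le 1, \\
        &&& x_3 + x_4 \le 1, \\
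        &&& x_5 + x_6 \le 1 .
    \end{aligned}
\end{equation}
The flows
$(\frac34, \frac14, \frac12, \frac12, \frac14, \frac34)$ divide all the
water equally, so the optimum is $\omega^* = 3/4$.

If we knew $\omega^*$ in advance, we could find these flows by passing
bounds along the road: $x_1 \ge \omega^*$, hence $x_2 \le 1-\omega^*$,
hence $x_3 \ge 2\omega^*-1$, and so on. Unfortunately, $\omega^*$
depends on the whole network. With $n$ wells it is $n/(n+1)$, and an
operator who sees only the nearby pipes does not know~$n$.

This work rests on the observation that $\omega^*$ can be made to
cancel. If we propagate a lower bound and an upper bound through
\emph{equally many} villages, then $\omega^*$ appears in them with
opposite coefficients. The midpoint of the two bounds can therefore be
computed without knowing $\omega^*$. We show that an average of such
midpoints is nearly optimal.

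\subsection{Max-Min Packing Problem}

An instance consists of a finite set $V$ of \emph{agents}, a nonempty
set $V_i \subseteq V$ for each \emph{resource} $i \in I$, and a nonempty
set $V_k \subseteq V$ for each \emph{party} $k \in K$. Every agent
belongs to at least one $V_i$. The \emph{0/1 max-min packing problem}
is to
\begin{equation}\label{eq:lp}
    \begin{aligned}
        &\text{maximise} &&
            \omega(x) = \min_{k \in K} \sum_{v \in V_k} x_v \\
        &\text{subject to} &&
            \sum_{v \in V_i} x_v \le 1 \quad \forall i \in I,
            \qquad x \ge 0 .
    \end{aligned}
\end{equation}
We are given constants $\Delta_I, \Delta_K \ge 2$ with
$|V_i| \le \Delta_I$ and $|V_k| \le \Delta_K$. Throughout, $x^*$ is an
optimal solution and $\omega^* = \omega(x^*)$. An algorithm has the
\emph{approximation ratio} $\alpha$ if its output $x$ is always feasible
and satisfies $\omega(x) \ge \omega^*/\alpha$.

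\begin{example}
In~\eqref{eq:wells}, the pipes are the agents, the wells are the
resources, and the villages are the parties.
\end{example}

\subsection{Local Algorithms}

We use the model of~\cite{fhks-01}. Two agents are \emph{neighbours} if
some $V_i$ or some $V_k$ contains both. At the start, an agent $v$ knows
its identifier and those sets $V_i$ and $V_k$ to which it belongs. A
deterministic algorithm has the \emph{local horizon} $r$ if the output
$x_v$ is determined by the initial knowledge of the agents at most $r$
hops from $v$. This is the case, in particular, if the algorithm stops
after $r$ rounds of messages between neighbours. The algorithm is
\emph{local} if $r$ is a constant, independent of the size of the
instance.

\subsection{Prior Work and Contributions}

Our contribution is a new proof of the following result of Flor\'een,
Hassinen, Kaski, and Suomela~\cite[Theorem~1]{fhks-01}.

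\begin{theorem}\label{thm:main}
For all $\Delta_I \ge 2$ and $\epsilon > 0$, problem~\eqref{eq:lp} with
$\Delta_K = 2$ admits a local algorithm whose approximation ratio is
$\Delta_I/2 + \epsilon$.
\end{theorem}

No local algorithm has a ratio below
$\Delta_I/2$~\cite[Corollary~2]{fkms}, or even equal to
it~\cite[Theorem~2]{fhks-tight}.

The algorithm of~\cite{fhks-01} measures four kinds of shortest and
longest alternating walks, truncated at the horizon. The output depends
on which measurements were truncated, and the proof of the approximation
guarantee has eight cases.

The ratio $\Delta_I(1-1/\Delta_K)+\epsilon$ is also known for arbitrary
nonnegative coefficients. It was first obtained for instances in which
each agent has exactly one resource and one party~\cite{fhks-tight}, and
then in general by Flor\'een, Kaasinen, Kaski, and Suomela~\cite{fkks};
see also the journal article~\cite{journal}. This gives a second proof
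of Theorem~\ref{thm:main}, and it is the one closest to ours.
In~\cite{fkks}, the network is transformed and unfolded into a tree.
Each agent bounds $\omega^*$ by solving a local LP, these bounds are
smoothed, and the smoothed values drive a recursion for upper and lower
bounds on the variables. The output is an average over the depth of the
recursion, analysed by dividing the tree into layers and shifting them.

We borrow the averaging over depths from~\cite{fkks}.
From~\cite{fhks-01} we take the graph with two kinds of edges, the
$0$-vertices, and the replacement of a large constraint by its pairs at
the cost of a factor $\Delta_I/2$. Two further ingredients are
classical. Lightest walks with a prescribed number of edges underlie
Karp's formula for the minimum cycle mean~\cite{karp}; see~\cite{agks}
for a way to extract approximate potentials from recurrences of this
kind. Writing a variable as half the difference of two others is a
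standard device for systems with two variables per
inequality~\cite{hmnt}.

What we add is the cancellation of $\omega^*$. The recursion
of~\cite{fkks} raises negative lower bounds to zero at every step. We
allow negative values until the very end, and for 0/1 coefficients the
estimate of the optimum then drops out. This removes the local LPs and
the smoothing, and a telescoping sum replaces the unfolding and the
layers.

Sections~\ref{sec:graph} and~\ref{sec:alg} describe the algorithm, and
Sections~\ref{sec:bounds}--\ref{sec:approx} prove
Theorem~\ref{thm:main} without using any of the cited results.
Section~\ref{sec:larger}, which is not needed for
Theorem~\ref{thm:main}, extends the argument to $\Delta_K \ge 3$. We do
not treat general coefficients.

\section{The Instance as a Graph}\label{sec:graph}

Let $\Delta_K = 2$. An agent that belongs to no $V_k$ outputs $0$ and
takes no further part. The other agents are called \emph{$x$-vertices}.
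To each $V_k$ of size $1$ we add a new element, called a
\emph{$0$-vertex}, and we put $x^*_v = 0$ for each $0$-vertex $v$. On
these vertices we form an undirected multigraph $\mathcal{G}$ with the
following edges.
\begin{itemize}
    \item Each set $V_k$ is a \emph{$K$-edge}.
    \item Distinct $x$-vertices $u$ and $v$ in a common $V_i$ are joined
        by an \emph{$I$-edge} of weight $w(u,v) = 1$.
    \item Each vertex $v$ has a loop, which also counts as an $I$-edge.
        Its weight is $w(v,v) = 2$ at an $x$-vertex and $w(v,v) = 0$ at
        a $0$-vertex.
\end{itemize}
Let $N_I(v)$ and $N_K(v)$ be the sets of vertices joined to $v$ by an
$I$-edge and by a $K$-edge, respectively. Neither set is empty.

Every agent uses some resource, so $x^*_v \le 1$ for all $v$. Hence,
loops included,
\begin{align}
    x^*_u + x^*_v &\le w(u,v) && \text{for each $I$-edge } \{u,v\},
        \label{eq:I} \\
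    x^*_u + x^*_v &\ge \omega^* && \text{for each $K$-edge } \{u,v\}.
        \label{eq:K}
\end{align}

\section{Local Algorithm}\label{sec:alg}

Fix an integer $R \ge 1$. Starting from $g_1(v) = 0$, the vertices
compute $f_1, g_2, f_2, \dotsc, g_R, f_R$, in this order, by
\begin{align}
    f_t(v) &= \min_{u \in N_I(v)} \bigl( w(u,v) + g_t(u) \bigr),
        \label{eq:f} \\
    g_{t+1}(v) &= \min_{u \in N_K(v)} f_t(u) . \label{eq:g}
\end{align}
Each vertex $v$ then forms the average
\begin{equation}\label{eq:y}
    y_v = \frac{1}{2R} \sum_{t=1}^{R} \bigl( f_t(v) - g_t(v) \bigr),
\end{equation}
and each $x$-vertex outputs
\begin{equation}\label{eq:x}
    x_v = \frac{2}{\Delta_I} \max \{ y_v, 0 \} .
\end{equation}

A $0$-vertex is simulated by the agent with which it shares its
$K$-edge. Each use of~\eqref{eq:f} or~\eqref{eq:g} then takes one round,
in which the $x$-vertices send their latest values to their neighbours
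and the other agents stay silent. Thus the local horizon is $2R-1$.

\begin{example}
For~\eqref{eq:wells}, the graph $\mathcal{G}$ is the path
$0, 1, \dotsc, 7$ together with the loops. The ends $0$ and $7$ are
$0$-vertices, and the edges of the path alternate in kind, beginning
with a $K$-edge. The values at $v$ and $7-v$ agree, and for $R = 2$ we
obtain
\[
    \begin{array}{c|cccc|c}
        v & g_1 & f_1 & g_2 & f_2 & y_v \\ \hline
        0 & 0 & 0 & 1 & 1 & 0   \\
        1 & 0 & 1 & 0 & 2 & 3/4 \\
        2 & 0 & 1 & 1 & 1 & 1/4 \\
        3 & 0 & 1 & 1 & 2 & 1/2
    \end{array}
\]
Here the output happens to be optimal.
\end{example}

\section{Bounds for an Optimal Solution}\label{sec:bounds}

The following lemma gives the two bounds mentioned in the introduction.
Their midpoint is $(f_t(v)-g_t(v))/2$, the quantity averaged
in~\eqref{eq:y}.

\begin{lemma}\label{lem:bounds}
For every vertex $v$ and every $t = 1, \dotsc, R$,
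\[
    (t-1)\omega^* - g_t(v) \;\le\; x^*_v \;\le\; f_t(v) - (t-1)\omega^* .
\]
\end{lemma}
\begin{proof}
For $t = 1$, the lower bound says that $x^*_v \ge 0$. Suppose that the
lower bound holds for $t$ at all vertices. If $u$ attains the minimum
in~\eqref{eq:f}, then by~\eqref{eq:I},
\[
    f_t(v) \ge x^*_v + x^*_u + g_t(u) \ge x^*_v + (t-1)\omega^* .
\]
So the upper bound holds for $t$ at all vertices. If now $u$ attains the
minimum in~\eqref{eq:g}, then by the upper bound and~\eqref{eq:K},
\[
    g_{t+1}(v) = f_t(u) \ge x^*_u + (t-1)\omega^* \ge t\omega^* - x^*_v .
\]
This is the lower bound for $t+1$.
\end{proof}

\section{Feasibility}\label{sec:feas}

\begin{lemma}\label{lem:I}
If $\{u,v\}$ is an $I$-edge, then $y_u + y_v \le w(u,v)$. In particular,
$y_v \le 1$ at each $x$-vertex and $y_v \le 0$ at each $0$-vertex.
\end{lemma}
\begin{proof}
By~\eqref{eq:y}, $y_u + y_v$ is the average of the $2R$ numbers
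$f_t(v) - g_t(u)$ and $f_t(u) - g_t(v)$, where $t = 1, \dotsc, R$.
By~\eqref{eq:f}, none of them exceeds $w(u,v)$. The second claim is the
case $u = v$.
\end{proof}

\begin{corollary}\label{cor:feas}
The output $x$ is a feasible solution of~\eqref{eq:lp}.
\end{corollary}
\begin{proof}
Clearly $x \ge 0$. Let $i \in I$ and $S = \{ v \in V_i : x_v > 0 \}$.
By~\eqref{eq:x}, we need $\sum_{v \in S} y_v \le \Delta_I/2$. If
$|S| \le 1$, this follows from $y_v \le 1$. Otherwise, average the
inequality $y_u + y_v \le 1$ over all pairs of distinct $u, v \in S$.
This gives $\sum_{v \in S} y_v \le |S|/2 \le \Delta_I/2$.
\end{proof}

\section{Approximation Guarantee}\label{sec:approx}

\begin{lemma}\label{lem:K}
If $\{u,v\}$ is a $K$-edge, then
$y_u + y_v \ge \bigl(1 - \frac{1}{2R}\bigr) \omega^*$.
\end{lemma}
\begin{proof}
Put $F_t = f_t(u) + f_t(v)$ and $G_t = g_t(u) + g_t(v)$.
By~\eqref{eq:g}, we have $g_{t+1}(u) \le f_t(v)$ and
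$g_{t+1}(v) \le f_t(u)$, so $G_{t+1} \le F_t$. As $G_1 = 0$,
\[
    2R\,(y_u + y_v) = F_R + \sum_{t=1}^{R-1} (F_t - G_{t+1}) \ge F_R .
\]
By Lemma~\ref{lem:bounds} and~\eqref{eq:K},
\[
    F_R \ge x^*_u + x^*_v + 2(R-1)\omega^* \ge (2R-1)\omega^* . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm is local, and its output is feasible by
Corollary~\ref{cor:feas}. Put $x_v = 0$ at the $0$-vertices. Then
$x_v \ge 2y_v/\Delta_I$ at every vertex, by~\eqref{eq:x} and
Lemma~\ref{lem:I}. By Lemma~\ref{lem:K}, a party with the $K$-edge
$\{u,v\}$ receives
\[
    x_u + x_v \ge \frac{2}{\Delta_I} \cdot \frac{2R-1}{2R}\, \omega^* .
\]
The approximation ratio is therefore $\Delta_I/2 + \Delta_I/(4R-2)$, and
it suffices to choose $R$ with $4R - 2 \ge \Delta_I/\epsilon$.
\end{proof}

\section{Larger Objectives}\label{sec:larger}

The same argument recovers the 0/1 case of the theorem of~\cite{fkks}
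for every $\Delta_K$. For $\Delta_K \ge 3$, the horizon that we obtain
is logarithmic in $1/\epsilon$, whereas the analysis in~\cite{fkks}
gives a linear bound.

\begin{theorem}\label{thm:larger}
For all $\Delta_I \ge 2$, $\Delta_K \ge 3$, and $0 < \epsilon \le 1$,
problem~\eqref{eq:lp} admits a local algorithm with the approximation
ratio $\Delta_I(1 - 1/\Delta_K) + \epsilon$ and the local horizon
$O(\log(\Delta_I/\epsilon))$.
\end{theorem}
\begin{proof}
Pad each $V_k$ to size exactly $\Delta_K$ with $0$-vertices of its own,
which every agent in $V_k$ simulates. Define the $I$-edges as before.
Let $D = \Delta_K - 1$, $n_0 = 0$, and $n_t = D n_{t-1} + 1$. Keep
\eqref{eq:f} and~\eqref{eq:x}, and replace \eqref{eq:g} and~\eqref{eq:y}
by
\begin{align*}
    g_{t+1}(v) &= \min_{k :\, v \in V_k} \;
        \sum_{u \in V_k \setminus \{v\}} f_t(u), \\
    y_v &= \frac{1}{2n_R} \sum_{t=1}^{R}
        D^{R-t} \bigl( f_t(v) - g_t(v) \bigr) .
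\end{align*}
The horizon is still $2R-1$. The weights $D^{R-t}$ add up to $n_R$, so
the proof of Lemma~\ref{lem:I} applies with a weighted average, and
Corollary~\ref{cor:feas} follows.

Lemma~\ref{lem:bounds} holds with $n_{t-1}$ in place of $t-1$. Only the
last step of its proof changes: if $k$ attains the minimum that defines
$g_{t+1}(v)$, then
\[
    g_{t+1}(v) \ge D n_{t-1} \omega^*
        + \sum_{u \in V_k \setminus \{v\}} x^*_u
        \ge n_t \omega^* - x^*_v .
\]

Now fix $k \in K$, and let $F_t$ and $G_t$ be the sums of $f_t$ and
$g_t$ over $V_k$. Then $G_1 = 0$ and $G_{t+1} \le D F_t$. With
$m = \Delta_K n_{R-1} + 1$, we obtain
\begin{align*}
    2 n_R \sum_{v \in V_k} y_v
        &= F_R + \sum_{t=1}^{R-1} D^{R-t-1} (D F_t - G_{t+1}) \\
        &\ge F_R \ge m\,\omega^* .
\end{align*}
As in the proof of Theorem~\ref{thm:main}, we have
$x_v \ge 2y_v/\Delta_I$ at every vertex. Since
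$n_R = m - (m-1)/\Delta_K$, the approximation ratio is
\[
    \frac{\Delta_I\, n_R}{m}
        = \Delta_I \Bigl( 1 - \frac{1}{\Delta_K} \Bigr)
        + \frac{\Delta_I}{\Delta_K\, m} .
\]
Finally, $m \ge n_R \ge 2^{R-1}$, so we may take
$R = 1 + \lceil \log_2 (\Delta_I/\epsilon) \rceil$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{fhks-01}
P.~Flor\'een, M.~Hassinen, P.~Kaski, and J.~Suomela, ``Local
approximation algorithms for a class of 0/1 max-min linear programs,''
2008, arXiv:0806.0282.

\bibitem{fkms}
P.~Flor\'een, P.~Kaski, T.~Musto, and J.~Suomela, ``Approximating
max-min linear programs with local algorithms,'' in \emph{Proc.\ 22nd
IEEE International Parallel and Distributed Processing Symposium
(IPDPS)}, 2008, arXiv:0710.1499.

\bibitem{fhks-tight}
P.~Flor\'een, M.~Hassinen, P.~Kaski, and J.~Suomela, ``Tight local
approximation results for max-min linear programs,'' in \emph{Proc.\ 4th
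International Workshop on Algorithmic Aspects of Wireless Sensor
Networks (Algosensors)}, 2008, arXiv:0804.4815.

\bibitem{fkks}
P.~Flor\'een, J.~Kaasinen, P.~Kaski, and J.~Suomela, ``An optimal local
approximation algorithm for max-min linear programs,'' in \emph{Proc.\
21st ACM Symposium on Parallelism in Algorithms and Architectures
(SPAA)}, 2009, pp.~260--269, arXiv:0809.1489.

\bibitem{journal}
P.~Flor\'een, M.~Hassinen, J.~Kaasinen, P.~Kaski, T.~Musto, and
J.~Suomela, ``Local approximability of max-min and min-max linear
programs,'' \emph{Theory of Computing Systems}, vol.~49, no.~4,
pp.~672--697, 2011.

\bibitem{karp}
R.~M. Karp, ``A characterization of the minimum cycle mean in a
digraph,'' \emph{Discrete Mathematics}, vol.~23, no.~3, pp.~309--311,
1978.

\bibitem{agks}
X.~Allamigeon, S.~Gaubert, R.~D. Katz, and M.~Skomra, ``Universal
complexity bounds based on value iteration for stochastic mean payoff
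games and entropy games,'' 2022, arXiv:2206.09044.

\bibitem{hmnt}
D.~S. Hochbaum, N.~Megiddo, J.~Naor, and A.~Tamir, ``Tight bounds and
2-approximation algorithms for integer programs with two variables per
inequality,'' \emph{Mathematical Programming}, vol.~62, pp.~69--83,
1993.

\end{thebibliography}

\end{document}
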